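# The Second-Order Cost of Sharing One Minimax Estimator Among Many Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under a weighted MSE loss of degree $d$, an estimator tuned to the weight improves on the first-order minimax risk by a term of order $n^{-(2d+2)/(d+2)}$. We determine how much of this gain survives when one estimator must serve several weights. We consider regular $l$-dimensional models and uniformly regular weights, each with a single interior hardest point of degree $d\ge2$ in every direction. For $K$ such weights, the worst-case gain is the single-weight gain times $K^{-2d/(l(d+2))}$, up to constant factors and an $O(n^{-2})$ error. For $d=2$ and $1\ll K\ll n^{l/2}$, we find the exact constant when the weights come from a regular family indexed by its hardest points. In the plane, this constant combines the hexagonal quantizer with the sharp Nash inequality. An infinite family keeps the single-weight rate if and only if its hardest points form a porous set. Every exponent strictly between $(2d+2)/(d+2)$ and $2$ occurs for some convergent sequence of weights.**

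## I. Introduction

### A. Motivation

Minimax parameter estimation seeks the smallest worst-case error when the parameter $\theta$ of a model $P_X(x;\theta)$ is known to lie in a set $\mathcal D\subset\mathbb R^l$. For a vector parameter, one must also decide how to compare errors in different directions. Given $n$ i.i.d. samples, a standard choice is the weighted MSE

$$R_W(\hat\theta,\theta)=\mathbb E\left[(\hat\theta-\theta)^{\mathrm T}W(\theta)(\hat\theta-\theta)\right].$$

Let $J$ be the Fisher information matrix, and scale $W$ so that the maximum of $\operatorname{tr}(WJ^{-1})$ on $\mathcal D$ is one. We call the maximizer the *hardest point* of $W$. Peng, Li and Huang [1] give the minimax risk as

$$\frac1n-\Theta\left(n^{-\frac{2d+2}{d+2}}\right),\tag{1}$$

where the degree $d$ measures the flatness of this maximum.

Their estimator shrinks toward the hardest point, and that point moves with the weight. However, an estimate is often reported once and then used by several parties. Users of an estimated distribution, for instance, may attach different costs to its cells. We therefore ask: *how far can (1) be extended to one estimator that serves a whole family of weights?*

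### B. Main Contributions

For a family $\mathcal W$ of weights, each scaled as above, we study the joint minimax risk and its relative gain,

$$r_n^*(\mathcal W)=\inf_{\hat\theta}\sup_{W\in\mathcal W}\sup_{\theta\in\mathcal D}R_W(\hat\theta,\theta),\qquad g_n(\mathcal W)=1-n\,r_n^*(\mathcal W).$$

Thus (1) reads $g_n(\{W\})=\Theta(n^{-d/(d+2)})$. Under the regularity conditions of Section II, and for interior hardest points of degree $d\ge2$ in every direction, we prove the following.

- *Optimal rate for $K$ weights:* The worst-case gain has order $(nK^{2/l})^{-d/(d+2)}$, up to $O(1/n)$. The estimator uses only the hardest points and the regularity bounds of the weights.
- *Exact constant:* For $d=2$, $1\ll K\ll n^{l/2}$, and a regular family indexed by its hardest points, we identify the constant. It is explicit for $l=1,2$.
- *Infinite families:* The rate (1) survives exactly when the set of hardest points is porous. Convergent sequences of weights realize every real degree larger than $d$.

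### C. Related Works

The link between second-order minimax risk and elliptic eigenvalue problems goes back to Levit [3], [4] and Bickel [5]. Tsang [6] gives a Schrödinger form of the Bayesian Cramér–Rao bound. Rates governed by the degree appear in [2] for scalar parameters and in [1] for vectors. An exact $n^{-4/3}$ term for randomized experiments was recently found in [7]. Trybuła [8] solved the multinomial problem exactly for one cell-weighted loss.

Sharing an estimator among losses is also a classical question. Levit [3] treats a large class of loss shapes for a bounded normal mean. Brown [9], and Matsuda and Strawderman [10], study shrinkage under many quadratic losses in location models. The Fisher information is constant in those problems, so there are no competing hardest points. We know of no earlier result giving the dependence of the second-order term on the number or the geometry of the weights.

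Several of our tools are borrowed. The lower bound applies the weighted van Trees argument of Gill and Levit [11] to a mixture of weights. The volume condition in the upper bound resembles the Fefferman–Phong uncertainty principle [12]. To make one correction work for all weights, we use the device behind the transport proof of the isoperimetric inequality [13]. The exact constant uses high-resolution quantization [15] and Keller's idea of optimizing an eigenvalue over potentials [14]. The residual form of the estimator follows [1], but no result of [1] is used in the proofs.

### D. Notations

We write $|x|_A^2=x^{\mathrm T}Ax$, and $\operatorname{dist}_A$ for the corresponding distance. Balls $B(x,r)$ are open, and $E^\delta$ is the open $\delta$-neighborhood of $E$. Volume and cardinality are denoted by $\operatorname{vol}$ and $\#$. We fix a smooth probability density $\rho$ supported in the unit ball and put $\rho_\epsilon=\epsilon^{-l}\rho(\cdot/\epsilon)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $K$.

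## II. Preliminaries and Definitions

### A. Regularity, Weights and Degree

Throughout, $\mathcal D$ is compact, and $\Sigma$ is a symmetric matrix function on $\mathbb R^l$ with bounded continuous derivatives of orders $0,1,2$. We assume the following.

**(A1)** In the interior of $\mathcal D$, the map $\theta\mapsto\sqrt{P_X(\cdot;\theta)}$ is continuously differentiable in $L^2$, and $J$ is nonsingular with $J^{-1}=\Sigma$.

**(A2)** There is an estimator

$$T=\theta+\frac1n\sum_{i=1}^n\zeta_\theta(X_i)+\frac{e_{n,\theta}}n$$

such that, uniformly in $\theta\in\mathcal D$ and $n$,

$$\mathbb E\zeta_\theta=0,\qquad \mathbb E\zeta_\theta\zeta_\theta^{\mathrm T}=\Sigma(\theta),\qquad \mathbb E|\zeta_\theta|^3+\mathbb E|e_{n,\theta}|^2\le C,$$

$$\mathbb E(T-\theta)(T-\theta)^{\mathrm T}=\Sigma(\theta)/n+O(n^{-2}).$$

This is the usual expansion of a maximum likelihood estimator. Both assumptions hold, with $e_{n,\theta}=0$, on compact subsets of the mean parameter space of a regular exponential family. They also hold for the multinomial model on the closed simplex.

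Fix $\kappa\ge1$. A *weight* is a $\kappa$-Lipschitz symmetric matrix function $W$ on $\mathcal D$ with $\kappa^{-1}I\preceq W\preceq\kappa I$ and $\max_{\mathcal D}\operatorname{tr}(W\Sigma)=1$. Put

$$V_W=1-\operatorname{tr}(W\Sigma),\qquad A_W=\Sigma W\Sigma.$$

Fix also a set $\mathcal D_0\subset\operatorname{int}\mathcal D$ that is the closure of a nonempty open set.

**Definition 1.** *For $d\ge2$, the class $\mathcal C_d$ consists of the weights $W$ with a hardest point $a_W\in\mathcal D_0$ such that*

$$\kappa^{-1}|\theta-a_W|^d\le V_W(\theta)\le\kappa|\theta-a_W|^d,\qquad\theta\in\mathcal D.$$

*A family $\mathcal F=\{W_a:a\in\mathcal D_0\}\subset\mathcal C_d$ is called* sweeping *if $W_a$ has hardest point $a$ and $\|W_a-W_{a'}\|_\infty\le\kappa|a-a'|$.*

Every $W\in\mathcal C_d$ belongs to a sweeping family, after enlarging $\kappa$ and taking $\mathcal D_0$ to be a small closed ball around $a_W$. Indeed, let $\chi$ be a smooth cutoff that equals one near $a_W$ and is supported in a ball inside $\operatorname{int}\mathcal D$. For $a$ near $a_W$, the map $\Phi_a(\theta)=\theta-\chi(\theta)(a-a_W)$ is a bi-Lipschitz bijection of $\mathcal D$ sending $a$ to $a_W$. Multiplying $W$ by $(1-V_W\circ\Phi_a)/(1-V_W)$ on that ball gives $W_a$.

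**Definition 2.** *A set $E\subset\mathbb R^l$ is* porous *if there is $p>0$ such that, for every $r>0$, each ball of radius $r$ contains a ball of radius $pr$ disjoint from $E$.*

### B. Quantization and an Interpolation Constant

Let $q=2l/(l+2)$ and $\|f\|_q=(\int|f|^q)^{1/q}$. Zador's constant is

$$Z_l=\inf_{k\ge1}\ k^{2/l}\min_{\#E\le k}\int_{[0,1]^l}\operatorname{dist}(x,E)^2\,dx>0.\tag{2}$$

Zador's theorem [15, Thm. 6.2] states that every compactly supported probability density $f^2$ satisfies

$$\lim_{k\to\infty}k^{2/l}\min_{\#E\le k}\int\operatorname{dist}(x,E)^2f(x)^2\,dx=Z_l\|f\|_q^2.\tag{3}$$

One has $Z_1=1/12$. Fejes Tóth's theorem on the optimality of hexagons gives $Z_2=5/(18\sqrt3)$; see [15].

With infima over nonzero $f\in H^1(\mathbb R^l)\cap L^q$, define

$$c_l=\inf_{\|f\|_2=1}\left\{4\|\nabla f\|_2^2+Z_l\|f\|_q^2\right\}=4\sqrt{Z_l}\,\inf_f\frac{\|\nabla f\|_2\|f\|_q}{\|f\|_2^2}.\tag{4}$$

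The two expressions agree by dilation, and $c_l>0$ by the Gagliardo–Nirenberg inequality. Truncation and mollification show that $f\in C_c^\infty$ suffices. A volume-preserving linear change of variables shows that $|\nabla f|$ may be replaced by $|\nabla f|_A$ whenever $A\succ0$ and $\det A=1$.

## III. Characterization of the Joint Minimax Risk

### A. A Residual Estimator Common to All Weights

Let $u:\mathbb R^l\to\mathbb R$ be Lipschitz, and put $\bar u=\rho_{1/\sqrt n}*u$. We use the estimator

$$\hat\theta_u=T+\psi(T),\qquad\psi=\frac1n\Sigma\nabla\bar u.\tag{5}$$

Its risk under every weight is described by the operator

$$\mathcal L_Au=|\nabla u|_A^2+2\operatorname{tr}(A\nabla^2u).$$

**Lemma 3.** *Suppose $|\nabla u|\le\Lambda\le\sqrt n$, and let $Y=\theta+n^{-1}\sum_i\zeta_\theta(X_i)$. Uniformly in $u$, the weight $W$, and $\theta\in\mathcal D$,*

$$nR_W(\hat\theta_u,\theta)=1-V_W(\theta)+\frac1n\mathbb E\left[\mathcal L_{A_W(\theta)}\bar u(Y)\right]+O\left(\frac{1+\Lambda}n\right).\tag{6}$$

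*Proof.* Write $W=W(\theta)$ and $A=A_W(\theta)$. We have

$$\|\nabla^j\psi\|_\infty\le C\Lambda n^{j/2-1}\quad(j=0,1,2),\qquad\mathbb E|Y-\theta|^2\le C/n.$$

In particular, $\psi(T)-\psi(Y)$ has $L^2$ norm $O(\Lambda n^{-3/2})$. We expand the square in $R_W$ into three terms.

By (A2), $n\mathbb E|T-\theta|_W^2=1-V_W(\theta)+O(1/n)$.

Replacing $T$ by $Y$, and then $\Sigma(Y)$ by $\Sigma(\theta)$, gives

$$n\mathbb E|\psi(T)|_W^2=n^{-1}\mathbb E|\nabla\bar u(Y)|_A^2+O(\Lambda^2n^{-3/2}).$$

This error is $O(\Lambda/n)$.

For the cross term, put $\zeta=\zeta_\theta(X_1)$ and $Y'=Y-\zeta/n$, which are independent. Symmetry among the samples and Taylor's formula yield

$$\begin{aligned}n\mathbb E[(T-\theta)^{\mathrm T}W\psi(T)]&=n\mathbb E[(Y-\theta)^{\mathrm T}W\psi(Y)]+O(\Lambda/n)\\&=n\mathbb E[\zeta^{\mathrm T}W\psi(Y'+\zeta/n)]+O(\Lambda/n)\\&=\mathbb E\operatorname{tr}\big(W\,\nabla\psi(Y')\,\Sigma(\theta)\big)+O(\Lambda/n).\end{aligned}$$

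Finally, $\nabla\psi(Y')$ differs from $n^{-1}\Sigma(\theta)\nabla^2\bar u(Y)$ by $O(\Lambda/n)$ in $L^1$. Adding the terms proves (6). □

### B. Main Results

For a family $\mathcal F$, let $r^*_{n,K}(\mathcal F)$ be the supremum of $r_n^*(\mathcal W)$ over subfamilies with at most $K$ members. The estimator is chosen with full knowledge of the subfamily.

**Theorem 4.** *Let $d\ge2$ and $\tau=(nK^{2/l})^{-d/(d+2)}$. There are constants $c,C$, depending only on the model, $\mathcal D,\mathcal D_0,\kappa$ and $d$, such that the following hold for all $n,K\ge1$.*

*(i) Every $\mathcal W\subset\mathcal C_d$ with at most $K$ distinct hardest points satisfies*

$$r_n^*(\mathcal W)\le\frac1n-\frac{c\tau}n+\frac C{n^2}.$$

*(ii) Every sweeping family $\mathcal F\subset\mathcal C_d$ satisfies*

$$r^*_{n,K}(\mathcal F)\ge\frac1n-\frac{C\tau}n-\frac C{n^2}.$$

Letting $K\to\infty$ in (ii) and using (A2), we get $r_n^*(\mathcal F)=1/n+O(n^{-2})$. Thus, for a whole sweeping family, no estimator improves on $T$ by more than $O(n^{-2})$.

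**Theorem 5.** *Let $\mathcal F\subset\mathcal C_2$ be sweeping. Suppose that $V_{W_a}(\theta)=(1+o(1))|\theta-a|_{H_a}^2$ as $|\theta-a|\to0$, uniformly in $a$, where the symmetric matrix $H_a$ is continuous in $a$. Put*

$$A_a=A_{W_a}(a),\qquad h_a=\det(A_aH_a)^{1/(2l)}.$$

*If $K=K_n\to\infty$ and $K=o(n^{l/2})$, then*

$$r^*_{n,K}(\mathcal F)=\frac1n-\Big(c_l\min_{a\in\mathcal D_0}h_a+o(1)\Big)K^{-1/l}n^{-3/2}.\tag{7}$$

*With $j_{1,1}$ the first positive zero of the Bessel function of order one,*

$$c_1=3,\qquad c_2=2j_{1,1}\sqrt{\frac{5\pi}{18\sqrt3}}\approx5.44.$$

The next theorem concerns families that do not change with $n$.

**Theorem 6.** *(i) Let $d\ge1$, and let $E\subset\mathcal D$ be a nonempty compact porous set on which $\Sigma\succ0$. Suppose every weight in $\mathcal W$ satisfies $V_W\ge\kappa^{-1}\operatorname{dist}(\cdot,E)^d$. Then $g_n(\mathcal W)\ge cn^{-d/(d+2)}$ for all large $n$.*

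*(ii) For $d\ge2$ and nonempty $\mathcal W\subset\mathcal C_d$,*

$$r_n^*(\mathcal W)=\frac1n-\Theta\left(n^{-\frac{2d+2}{d+2}}\right)\iff\{a_W:W\in\mathcal W\}\text{ is porous}.$$

*(iii) For every real $d'>d\ge2$, each sweeping family in $\mathcal C_d$ contains a uniformly convergent sequence $\mathcal W$ with*

$$r_n^*(\mathcal W)=\frac1n-\Theta\left(n^{-\frac{2d'+2}{d'+2}}\right).$$

*Proof.* Theorems 4 and 6 are proved in Appendix A, and Theorem 5 in Appendix B. □

### C. Example

Consider the multinomial model with $l+1\ge3$ cells. Here $\theta=(p_1,\dots,p_l)$ and $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^{\mathrm T}$ on the simplex.

**(i) Interior hardest points.** Let $\mathcal D$ be the simplex, and use the losses $\sum_{i=1}^{l+1}w_i(\hat p_i-p_i)^2$ with $w_i>0$. Then $\operatorname{tr}(W\Sigma)=\sum_iw_ip_i(1-p_i)$. An interior distribution $a$ is the hardest point of such a normalized weight exactly when all $a_i<1/2$ and

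$$w_i=\frac\mu{1-2a_i},\qquad\frac1\mu=\sum_i\frac{a_i(1-a_i)}{1-2a_i}.$$

Let $\mathcal D_0$ consist of such points. These weights form a sweeping family $\mathcal F$, with $V_{W_a}(p)=\sum_iw_i(p_i-a_i)^2$ and $H_a=W_a$.

For one weight, the minimax estimator is $(\sqrt n\,T+a)/(\sqrt n+1)$ [8]. Its risk is

$$(1+\sqrt n)^{-2}=n^{-1}-2n^{-3/2}+O(n^{-2}).$$

For many weights, Theorem 5 applies with $h_a=\det(W_a\Sigma(a))^{1/l}$. For three cells, put $t=\prod_i a_i/(1-2a_i)$. Direct calculation gives $\det(W_a\Sigma(a))=\mu^2t$ and $1/\mu=2t$. Hence, for $1\ll K\ll n$,

$$r^*_{n,K}(\mathcal F)=\frac1n-\left(\frac{c_2}2\min_{a\in\mathcal D_0}\prod_{i=1}^3\Big(\frac1{a_i}-2\Big)^{1/2}+o(1)\right)\frac{n^{-3/2}}{\sqrt K}.$$

For nearly equal cell weights, the coefficient $2$ is therefore replaced by about $2.72/\sqrt K$.

**(ii) Boundary hardest points.** Take three cells and the constraint $p_1+2p_2\le1$, as in [1]. For constant $W$ near $I$, the hardest point lies on the constraint line near $(2/5,3/10)$. Before normalization, the trace falls below its maximum by

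$$\nu_W(1-p_1-2p_2)+|\theta-a_W|_W^2,$$

where the Lagrange multiplier $\nu_W$ is near $1/5$.

Let $E$ be a short segment of that line containing all the $a_W$ in its middle half. The displayed quantity is at least $c\operatorname{dist}(\theta,E)$, so Theorem 6(i) applies with $d=1$. Conversely, apply Lemma 8 below with one weight and a bump function of width $n^{-1/3}$, placed within $O(n^{-1/3})$ of its hardest point. This gives $g_n\le Cn^{-1/3}$. The whole neighborhood of weights thus has joint risk $1/n-\Theta(n^{-4/3})$.

**Remark 7.** *The two cases respond differently to uncertainty about the loss. The boundary gain survives on a full neighborhood of constant weights. The interior gain falls to $O(n^{-2})$ on every such neighborhood, however small.*

## IV. Conclusion

For interior hardest points with the same degree in every direction, the rate of [1] extends to a uniformly regular family of weights exactly when its hardest points form a porous set. For $K$ weights the worst-case loss is a power of $K$. For quadratic sweeping families, its constant is determined by optimal quantization and a sharp interpolation inequality. We have not determined the joint rate for general weights whose degree varies with direction, or the exact constant when $d>2$.

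## References

[1] T. Peng, Q. Li, and S.-L. Huang, "On the optimal second-order convergence rate of minimax estimation under weighted MSE."

[2] T. Peng, X. Tong, and S.-L. Huang, "Second-order characterization of minimax parameter estimation in restricted parameter space," in *Proc. IEEE ISIT*, 2024, pp. 3420–3425.

[3] B. Ya. Levit, "On the second order asymptotically minimax estimates," *Teor. Veroyatnost. i Primenen.*, vol. 25, pp. 561–576, 1980.

[4] B. Ya. Levit, "Second-order asymptotic optimality and positive solutions of Schrödinger's equation," *Theory Probab. Appl.*, vol. 30, pp. 333–363, 1986.

[5] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, pp. 1301–1309, 1981.

[6] M. Tsang, "Physics-inspired forms of the Bayesian Cramér-Rao bound," arXiv:2007.04849, 2020.

[7] T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen, "Sharp minimax theory for randomized experiments," arXiv:2608.13822, 2026.

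[8] S. Trybuła, "Some problems of simultaneous minimax estimation," *Ann. Math. Statist.*, vol. 29, pp. 245–253, 1958.

[9] L. D. Brown, "Estimation with incompletely specified loss functions (the case of several location parameters)," *J. Amer. Statist. Assoc.*, vol. 70, pp. 417–427, 1975.

[10] T. Matsuda and W. E. Strawderman, "Estimation under matrix quadratic loss and matrix superharmonicity," arXiv:2005.12479, 2020.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[12] C. Fefferman, "The uncertainty principle," *Bull. Amer. Math. Soc.*, vol. 9, pp. 129–206, 1983.

[13] C. Villani, *Topics in Optimal Transportation*. AMS, 2003.

[14] J. B. Keller, "Lower bounds and isoperimetric inequalities for eigenvalues of the Schrödinger equation," *J. Math. Phys.*, vol. 2, pp. 262–266, 1961.

[15] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

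[16] E. A. Carlen and M. Loss, "Sharp constant in Nash's inequality," *Int. Math. Res. Notices*, no. 7, pp. 213–215, 1993.

[17] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)*, vol. 10, pp. 64–74, 1941.

[18] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[19] S. Agmon, "On positivity and decay of solutions of second order elliptic equations on Riemannian manifolds," in *Methods of Functional Analysis and Theory of Elliptic Equations*. Liguori, 1983, pp. 19–52.

[20] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

## Appendix A: Proofs of the Rates

### A. Lower Bound on the Risk

An estimator that serves each weight also serves any mixture of them, even when the mixing proportions depend on $\theta$. We use this to choose, near each $\theta$, a weight for which $\theta$ is almost hardest.

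**Lemma 8.** *Let $\phi\in C_c^1(\operatorname{int}\mathcal D)$ with $\|\phi\|_2=1$, and let $\epsilon>0$. Let $y\mapsto W^y\in\mathcal W$ be measurable with finitely many values. Suppose $\|W^y(\theta)-W^{y'}(\theta)\|\le\omega$ whenever $\theta\in\operatorname{supp}\phi$ and $y,y'\in B(\theta,\epsilon)$. Put*

$$\widetilde W(\theta)=\int\rho_\epsilon(\theta-y)W^y(\theta)\,dy,$$

*and define $V_{\widetilde W}$ and $A_{\widetilde W}$ as for a weight. Then*

$$g_n(\mathcal W)\le\int V_{\widetilde W}\phi^2+\frac1n\left[2\Big(\int|\nabla\phi|_{A_{\widetilde W}}^2\Big)^{1/2}+C\Big(1+\frac\omega\epsilon\Big)\right]^2.\tag{8}$$

*Proof.* Take an estimator with finite worst-case risk $r$ over $\mathcal W$ and $\mathcal D$. By linearity, $R_{\widetilde W}(\hat\theta,\theta)\le r$.

Its second moments are bounded. By (A1), its bias $b$ is therefore $C^1$ in the interior, and the biased Cramér–Rao inequality holds [18, Sec. I.7]:

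$$n\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^{\mathrm T}\succeq nbb^{\mathrm T}+(I+\nabla b)\Sigma(I+\nabla b)^{\mathrm T}.$$

Consequently,

$$nr\ge1-V_{\widetilde W}+n|b|_{\widetilde W}^2+2\operatorname{tr}(\widetilde W\,\nabla b\,\Sigma).$$

Multiply by $\phi^2$, integrate the last term by parts, and complete the square in $\phi b$. With the divergence taken row by row,

$$1-nr\le\int V_{\widetilde W}\phi^2+\frac1n\int\left|2\widetilde W^{1/2}\Sigma\nabla\phi+\phi\,\widetilde W^{-1/2}\operatorname{div}(\widetilde W\Sigma)\right|^2.$$

Since $\int\nabla\rho_\epsilon=0$, we have $\|\nabla\widetilde W\|\le C(1+\omega/\epsilon)$ almost everywhere on $\operatorname{supp}\phi$. The triangle inequality in $L^2$ gives (8). □

**Corollary 9.** *Let $\mathcal W\subset\mathcal C_d$, $0<\delta\le L$, and $B(x,L)\subset\mathcal D$. Suppose a finite subfamily has a hardest point within $\delta$ of every point of this ball. Suppose also that $\|W-W'\|_\infty\le\omega$ for any two of its members with $|a_W-a_{W'}|\le3\delta$. Then*

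$$g_n(\mathcal W)\le C\left(\delta^d+\frac1{nL^2}+\frac{\omega^2}{n\delta^2}\right).\tag{9}$$

*For subfamilies of a sweeping family, the last term may be omitted.*

*Proof.* Let $W^y$ be a member whose hardest point is nearest to $y$. Take $\epsilon=\delta/2$, and let $\phi$ be a fixed bump function rescaled to $B(x,L/2)$. On its support, $V_{\widetilde W}\le\kappa(2\delta)^d$. Also $\|\nabla\phi\|_2\le C/L$ and $L\le\operatorname{diam}\mathcal D$, so (8) gives (9). In a sweeping family we may take $\omega=3\kappa\delta$. □

### B. Upper Bound on the Risk

By (6), we need $\operatorname{tr}(A\nabla^2u)$ to be negative near the hardest points for many matrices $A$ at once. Convex functions provide this.

**Lemma 10.** *For every $m\in(0,1]$ there is $\epsilon_0>0$ with the following property. Let $G\subset\mathbb R^l$ be open, with $\operatorname{vol}(G\cap B(x,1))\le\epsilon_0$ for all $x$. Then there is a $1$-Lipschitz function $z$ such that, in the sense of distributions, $\nabla^2z\succeq-I$ everywhere and*

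$$\operatorname{tr}(A\nabla^2z)\ge m/2\quad\text{on }G$$

*for every constant matrix $A$ with $mI\preceq A\preceq m^{-1}I$.*

*Proof.* Take a partition of unity $(\chi_j)$ subordinate to unit balls $B_j$, with bounded overlap and uniformly bounded $C^2$ norms. Put $G_j=G\cap B_j$.

By Brenier's theorem, some convex function $\varphi_j$ has a gradient that carries Lebesgue measure on $G_j$ to Lebesgue measure on the centered ball of the same volume. By McCann's theorem, the absolutely continuous part of $\nabla^2\varphi_j$ has determinant one almost everywhere on $G_j$ [13, Thms. 2.12 and 4.8]. If $G_j$ is empty, take $\varphi_j=0$.

The target ball has radius at most $r=C\epsilon_0^{1/l}$. Replace $\varphi_j$ by the supremum of its supporting affine functions with slopes in that ball. This leaves its gradient unchanged almost everywhere on $G_j$ and makes it $r$-Lipschitz on $\mathbb R^l$. Subtract a constant so that it vanishes at the center of $B_j$.

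The singular part of $\nabla^2\varphi_j$ is positive semidefinite. The arithmetic–geometric mean inequality therefore gives $\operatorname{tr}(A\nabla^2\varphi_j)\ge lm\mathbf 1_{G_j}$.

For $z=\sum_j\chi_j\varphi_j$ we have

$$|\nabla z|\le Cr,\qquad\nabla^2z=\sum_j\chi_j\nabla^2\varphi_j+N,\qquad\|N\|_\infty\le Cr.$$

All the claims follow when $\epsilon_0$ is small enough. □

**Proposition 11.** *Let $d\ge1$, and let $\mathcal D_1\subset\mathcal D$ be compact with $\Sigma\succ0$ on $\mathcal D_1$. There are positive constants $\epsilon_0,\delta_0,C_0,c,C$ for which the following holds. Suppose $E\subset\mathcal D_1$ is nonempty and $V_W\ge\kappa^{-1}\operatorname{dist}(\cdot,E)^d$ for all $W\in\mathcal W$. Let $C_0n^{-1/2}\le\delta\le\delta_0$ and $L=(n\delta^d)^{-1/2}$. If*

$$\operatorname{vol}\big(E^{3\delta}\cap B(x,L)\big)\le\epsilon_0L^l\quad\text{for all }x,\tag{10}$$

*then $g_n(\mathcal W)\ge c\delta^d-C/n$.*

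*Proof.* Choose $m,\delta_0\in(0,1]$ so that every weight satisfies $A_W\preceq m^{-1}I$ on $\mathcal D$, and $A_W\succeq mI$ within distance $\delta_0$ of $\mathcal D_1$. Apply Lemma 10 to $G=L^{-1}E^{3\delta}$. Use (5) with

$$u(y)=-\alpha z(y/L),\qquad\alpha=\min\{m^2/2,\ m/(6l\kappa)\}.$$

Fix $W$ and $\theta$. Write $A=A_W(\theta)$ and $\lambda=\delta^d=1/(nL^2)$. Everywhere,

$$n^{-1}\mathcal L_A\bar u\le\lambda(\alpha^2+2\alpha l)/m\le\lambda/(2\kappa).\tag{11}$$

If $\operatorname{dist}(\theta,E)\ge\delta$, then $V_W(\theta)\ge\lambda/\kappa$, which is twice the bound in (11).

If $\operatorname{dist}(\theta,E)<\delta$, take $C_0\ge1$. On the event $|Y-\theta|\le\delta$, the ball $B(Y,n^{-1/2})$ lies in $E^{3\delta}$. Hence

$$n^{-1}\mathcal L_A\bar u(Y)\le\lambda(\alpha^2/m-\alpha m)\le-\alpha m\lambda/2.$$

The complementary event has probability at most $C/C_0^2$, and (11) applies there.

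For large $C_0$, both cases give

$$-V_W(\theta)+n^{-1}\mathbb E\mathcal L_A\bar u(Y)\le-2c\lambda.$$

Lemma 3 applies with $\Lambda=1/L=\sqrt{n\lambda}$. Its error is at most $C/n+C\sqrt{\lambda/n}\le c\lambda+C'/n$. □

### C. Proof of Theorem 4

(i) Let $E$ be the set of hardest points, and put $\delta=\beta(nK^{2/l})^{-1/(d+2)}$. With $L=(n\delta^d)^{-1/2}$,

$$\operatorname{vol}(E^{3\delta})/L^l\le CK(\delta/L)^l=C\beta^{l(d+2)/2}.$$

Fix $\beta\le\delta_0$ small enough for (10). If $\delta\ge C_0n^{-1/2}$, Proposition 11 proves the claim, since $\delta^d=\beta^d\tau$. Otherwise $\delta^d\le\delta^2\le C_0^2/n$, and the estimator $T$ already proves it.

(ii) Fix a ball $B(x,L_0)\subset\mathcal D_0$. For $L\le L_0$, the ball $B(x,L)$ contains a $\delta$-net of at most $K$ points with $\delta\le\min\{L,CLK^{-1/l}\}$. For the corresponding weights, Corollary 9 gives

$$g_n\le C\left(L^dK^{-d/l}+\frac1{nL^2}\right).$$

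Taking $L=\min\{L_0,(K^{d/l}/n)^{1/(d+2)}\}$ bounds this by $C(\tau+1/n)$. □

### D. Proof of Theorem 6

(i) By porosity, there is an integer $N$ with the following property. When any cube is split into $N^l$ equal subcubes, one of them has a concentric triple that misses $E$.

Start with a cube of side $2L$ containing $B(x,L)$. Remove such a subcube, and repeat in the remaining subcubes for $k$ generations. If $3\delta\le2LN^{-k}$, all removed cubes miss $E^{3\delta}$. Thus

$$\operatorname{vol}(E^{3\delta}\cap B(x,L))\le(1-N^{-l})^k(2L)^l.$$

Fix $k$ large enough for (10). Take $\delta=\beta n^{-1/(d+2)}$, so that $\delta/L=\beta^{1+d/2}$, and fix $\beta$ small. Since $n\delta^2\to\infty$ and $n\delta^d\to\infty$, Proposition 11 gives the result.

(ii) Corollary 9, with one weight and $\delta=L=n^{-1/(d+2)}$, gives $g_n(\mathcal W)\le Cn^{-d/(d+2)}$ for large $n$. If the set of hardest points is porous, so is its closure, and (i) gives the reverse bound.

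Suppose it is not porous, and fix $\eta\in(0,1/4)$. By the Arzelà–Ascoli theorem, $\mathcal W$ splits into finitely many classes of uniform diameter at most $\eta$. A finite union of porous sets is porous. Hence one class has a nonporous set $E'$ of hardest points.

For each $p<\eta/2$, there is therefore a ball $B(x,r)$ such that every point of $B(x,r/2)$ is at distance less than $pr$ from $E'$. This forces $r\le2\operatorname{diam}\mathcal D$. Put $L=pr/\eta$ and $\delta=\eta L$. Taking $p$ small makes $L$ arbitrarily small and ensures $B(x,L)\subset\mathcal D$.

By compactness, finitely many weights of the class suffice to cover the closure of this ball within distance $\delta$. Corollary 9 with $\omega=\eta$ gives

$$n^{d/(d+2)}g_n(\mathcal W)\le C(\eta^dt^d+t^{-2}),\qquad t=Ln^{1/(d+2)},$$

where $C$ does not depend on $\eta$. Choose $n$ with $\eta^{-1/2}\le t\le2\eta^{-1/2}$. The right side is then at most $C\eta$, and this happens for arbitrarily large $n$. Thus $\liminf n^{d/(d+2)}g_n(\mathcal W)\le0$.

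(iii) Put $s=d'/d$ and fix $a_0\in\operatorname{int}\mathcal D_0$. For all large $k$, let $E_k$ be a maximal $2^{-ks}$-separated subset of $B(a_0,2^{-k})$. Put $E=\bigcup_kE_k$. The weights $\mathcal W=\{W_a:a\in E\}$ form a sequence converging to $W_{a_0}$.

Choose $r=2^{-k}$ of order $n^{-1/(d'+2)}$. Corollary 9 with $L=r$ and $\delta=r^s$ gives $g_n(\mathcal W)\le Cr^{d'}$.

For the reverse bound, take $\delta=\beta r^s$ with $\beta\le1$. At most $Cr^{(1-s)l}$ points of $E$ lie outside $B(a_0,r)$. Hence $\operatorname{vol}(E^{3\delta})\le Cr^l$, with $C$ independent of $\beta$. Meanwhile $(n\delta^d)^{-1/2}$ has order $\beta^{-d/2}r$, so (10) holds for small fixed $\beta$. Since $n\delta^2\ge n\delta^d\to\infty$, Proposition 11 gives $g_n(\mathcal W)\ge cr^{d'}$ for large $n$. □

## Appendix B: Proof of the Exact Constant

Throughout this appendix, $\tau=K^{-1/l}n^{-1/2}$. The assumptions give $\tau\to0$ and $n\tau\to\infty$. Put $\gamma=c_l\min_ah_a$.

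For a fixed $a_0\in\mathcal D_0$, write $H=H_{a_0}$ and $h=h_{a_0}$. We use the change of variables

$$x=H^{1/2}(\theta-a_0)/\beta,\qquad\beta^2=\frac h{n\tau},\qquad A'=h^{-2}H^{1/2}A_{a_0}H^{1/2}.\tag{12}$$

Then $\beta\to0$ and $\det A'=1$. If $E'$ is the image of a set $E$, then

$$\frac1n|\nabla_\theta\phi|_{A_{a_0}}^2=h\tau|\nabla_x\phi|_{A'}^2,\qquad\operatorname{dist}_H(\theta,E)^2=h\tau K^{2/l}\operatorname{dist}(x,E')^2.\tag{13}$$

### A. Lower Bound on the Risk

Fix $a_0\in\operatorname{int}\mathcal D_0$, $\eta\in(0,1)$, and $f\in C_c^\infty(B(0,R))$ with $\|f\|_2=1$. Let $E'$ be the union of two sets:

- an optimal quantizer for $f^2$ with $\lfloor(1-\eta)K\rfloor$ points, which by projection may be taken in the closure of $B(0,R)$;
- a net of $B(0,R+1)$ with at most $\eta K$ points and covering radius $C_{\eta,R}K^{-1/l}$.

For large $n$, the preimage $E$ of $E'$ under (12) lies in $\mathcal D_0$. Take $\mathcal W=\{W_a:a\in E\}$.

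In Lemma 8, let $\phi$ be the normalized pullback of $f$. Let $W^y$ correspond to the point of $E$ nearest to $y$ in the $H$-norm, and put $\epsilon=\eta\sqrt{h\tau}$. The net and the sweeping property give $\omega/\epsilon=O(1)$ as $n\to\infty$. Uniformly on the support of $\phi$,

$$A_{\widetilde W}\to A_{a_0},\qquad V_{\widetilde W}(\theta)\le(1+o(1))\big(\operatorname{dist}_H(\theta,E)+2\sqrt\kappa\,\epsilon\big)^2.$$

Using (3), (8), (13) and $1/n=o(\tau)$, we obtain

$$\limsup\frac{g_n(\mathcal W)}{h\tau}\le4\int|\nabla f|_{A'}^2+\left((1-\eta)^{-1/l}\sqrt{Z_l}\,\|f\|_q+2\sqrt\kappa\,\eta\right)^2.$$

Let $\eta\to0$, and then optimize over $f$ and $a_0$. By (4) and the continuity of $h_a$,

$$n\,r^*_{n,K}(\mathcal F)\ge1-(\gamma+o(1))\tau.\tag{14}$$

### B. An Inequality for Arbitrary Point Sets

The matching upper bound must cover every placement of the $K$ hardest points. The following lemma provides this.

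**Lemma 12.** *For $m,\eta\in(0,1)$ there are $M,K_0$ with the following property. If $K\ge K_0$, $1\le\#E\le K$, $A\succeq mI$ and $\det A=1$, then every $\phi\in H^1(\mathbb R^l)$ satisfies*

$$4\int|\nabla\phi|_A^2+\int\min\{M,K^{2/l}\operatorname{dist}(x,E)^2\}\phi^2\ge(c_l-\eta)\int\phi^2.\tag{15}$$

*Proof.* We may assume that $\phi\ge0$, $\|\phi\|_2=1$, and the left side is at most $c_l$. Denote the truncated potential by $F$.

*Step 1: averaging over cubes.* Tile $\mathbb R^l$ by half-open cubes $Q$ of side $s$. On $Q$, put $\mu=\#(E\cap Q)/(Ks^l)$, so that $\int\mu\le1$. Let

$$r=\sqrt M K^{-1/l},\qquad\epsilon=(4l/M)^{l/2},$$

and take $K$ large enough that $r<s/2$. Each cube has an $r$-net $G$ with at most $(2\sqrt l\,s/r)^l=\epsilon Ks^l$ points. On the concentric open cube of side $s-2r$,

$$F(x)\ge K^{2/l}\operatorname{dist}\big(x,(E\cap Q)\cup G\big)^2.$$

By (2), the average $\bar F$ of $F$ over $Q$ satisfies

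$$\bar F\ge(1-2r/s)^{l+2}P,\qquad P:=Z_l(\mu+\epsilon)^{-2/l}\le CM.$$

The $L^1$ Poincaré inequality on the cubes gives

$$\left|\int(F-\bar F)\phi^2\right|\le CMs\|\nabla(\phi^2)\|_1\le C_mMs.$$

For any fixed $M$, choose $s$ small and then $K_0$ large. The left side of (15) is then at least $\mathcal E-\eta/2$, where

$$\mathcal E=4\int|\nabla\phi|_A^2+\int P\phi^2.$$

In particular, $\mathcal E\le c_l+1$.

*Step 2: removing $\epsilon$.* Take $M>4l$, and put $t=\epsilon^{1/3}$ and $f=(\phi-t)_+$. Splitting according to whether $\mu>t$,

$$\|\phi-f\|_2^2\le t^2\operatorname{vol}\{\mu>t\}+\int_{\{\mu\le t\}}\phi^2\le t+(2t)^{2/l}(c_l+1)/Z_l.$$

Thus $\|f\|_2\to1$ uniformly as $M\to\infty$.

Also $\operatorname{vol}\{f>0\}\le t^{-2}$, so $\int_{\{f>0\}}(\mu+\epsilon)\le1+t$. Hölder's inequality gives

$$Z_l\|f\|_q^2\le\Big(\int_{\{f>0\}}(\mu+\epsilon)\Big)^{2/l}\int Pf^2\le(1+t)^{2/l}\int P\phi^2.$$

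By (4), $\mathcal E\ge(1+t)^{-2/l}c_l\|f\|_2^2$. This is at least $c_l-\eta/2$ once $M$ is large enough, depending only on $l$ and $\eta$. □

### C. Upper Bound on the Risk

Let $E\subset\mathcal D_0$ with $1\le\#E\le K$. All estimates below are uniform in $E$.

Extend $a\mapsto A_a$ to a bounded, Lipschitz, uniformly positive definite function $A(y)$ on $\mathbb R^l$. To do so, extend its entries and then project onto a convex set $\{cI\preceq A\preceq CI\}$ containing all the $A_a$. Define

$$U(y)=\min\Big\{M\tau,\ \min_{a\in E}|y-a|_{H_a}^2\Big\},\qquad\mathcal Q(\phi)=\frac4n\int|\nabla\phi|_{A}^2+\int U\phi^2.$$

*Step 1: a spectral bound.* Fix $\gamma'\in(0,\gamma)$. We claim that, for a suitable fixed $M$ and all large $n$,

$$\mathcal Q(\phi)\ge\gamma'\tau\|\phi\|_2^2,\qquad\phi\in C_c^\infty(\mathbb R^l).\tag{16}$$

Given $\eta>0$, choose a finite smooth partition $\sum_{j\ge0}\chi_j^2=1$, independent of $n$. Let $\chi_0$ vanish near $\mathcal D_0$, and let each other $\chi_j$ be supported in a ball $B(a_j,r)$ with $a_j\in\mathcal D_0$. Take $r$ small enough that $A(y)\succeq(1-\eta)A_{a_j}$ and $H_a\succeq(1-\eta)H_{a_j}$ on $B(a_j,2r)$.

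For large $n$, we have $U=M\tau$ on $\operatorname{supp}\chi_0$. On $\operatorname{supp}\chi_j$ with $j\ge1$,

$$U\ge(1-\eta)\min\{M\tau,\operatorname{dist}_{H_{a_j}}(\cdot,E)^2\}.$$

For $M$ large, (13) and Lemma 12 therefore give, for every $j$,

$$\mathcal Q(\chi_j\phi)\ge(1-\eta)(c_l-\eta)\big(\min_ah_a\big)\tau\|\chi_j\phi\|_2^2.$$

Since $\sum_j\chi_j\nabla\chi_j=0$,

$$\sum_j\mathcal Q(\chi_j\phi)=\mathcal Q(\phi)+\frac4n\sum_j\int|\nabla\chi_j|_A^2\phi^2.$$

The last term is $o(\tau)\|\phi\|_2^2$. Taking $\eta$ small proves (16).

*Step 2: the estimator.* The Agmon–Allegretto–Piepenbrink theorem [19] states that nonnegativity of such a quadratic form on $C_c^\infty$ yields a positive weak solution of the associated equation. By (16), there is thus $\phi>0$ on $\mathbb R^l$ with

$$\frac4n\operatorname{div}(A\nabla\phi)=(U-\gamma'\tau)\phi.$$

We use (5) with $u=2\log\phi$, which satisfies

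$$|\nabla u|_A^2+2\operatorname{div}(A\nabla u)=n(U-\gamma'\tau).\tag{17}$$

Put $L=(n\tau)^{-1/2}$, so $L\to0$. In the variable $y/L$, the equation for $\phi$ has uniformly Lipschitz elliptic coefficients and a uniformly bounded potential. Harnack's inequality and the interior $C^{1,1/2}$ estimate [20, Secs. 8.8 and 8.11] give

$$|\nabla u|\le\frac CL,\qquad|\nabla u(x)-\nabla u(y)|\le\frac CL\Big(\frac{|x-y|}L\Big)^{1/2}\quad(|x-y|\le L).\tag{18}$$

The mollification radius is $n^{-1/2}=L\sqrt\tau$. Hence

$$n^{-1}\big(|\nabla\bar u|^2+\|\nabla^2\bar u\|\big)\le C\tau^{3/4}.\tag{19}$$

Convolve (17) with $\rho_{1/\sqrt n}$. By (18), the first term becomes $|\nabla\bar u(y)|_{A(y)}^2+o(L^{-2})$. Since $A$ is Lipschitz, the second becomes $2\operatorname{tr}(A(y)\nabla^2\bar u(y))+O(1/L)$. Therefore, uniformly in $y$,

$$n^{-1}\mathcal L_{A(y)}\bar u(y)=(\rho_{1/\sqrt n}*U)(y)-\gamma'\tau+o(\tau).\tag{20}$$

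*Step 3: the risk.* The function $U$ is $C\sqrt\tau$-Lipschitz, so

$$\mathbb E(\rho_{1/\sqrt n}*U)(Y)=U(\theta)+O(\sqrt{\tau/n})=U(\theta)+o(\tau).$$

For $a\in E$, we also have $\|A_{W_a}(\theta)-A(Y)\|\le C(|\theta-a|+|Y-\theta|)$. Lemma 3 applies with $\Lambda=C/L$, and its error is $o(\tau)$. Combining it with (19) and (20),

$$nR_{W_a}(\hat\theta_u,\theta)\le1-\gamma'\tau+\Big[U(\theta)-V_{W_a}(\theta)+C\tau^{3/4}|\theta-a|\Big]+o(\tau).$$

If $|\theta-a|\le\tau^{1/3}$, then $V_{W_a}(\theta)\ge(1-o(1))U(\theta)$ and $U\le M\tau$. The bracket is then at most $o(\tau)$.

If $|\theta-a|>\tau^{1/3}$, then $V_{W_a}(\theta)\ge\kappa^{-1}|\theta-a|^2$ makes the bracket negative for large $n$.

Letting $\gamma'\uparrow\gamma$ gives $n\,r^*_{n,K}(\mathcal F)\le1-(\gamma-o(1))\tau$. Together with (14), this proves (7).

### D. The Constants in Dimensions One and Two

For $l=2$ we have $q=1$. The sharp Nash inequality of Carlen and Loss [16] in the plane is

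$$\|f\|_2^4\le\frac4{\pi j_{1,1}^2}\|\nabla f\|_2^2\|f\|_1^2.$$

With $Z_2=5/(18\sqrt3)$, equation (4) gives the stated $c_2$.

For $l=1$ we have $q=2/3$. The required inequality is a case of Sz.-Nagy's [17], and we include the short proof. Let $f\ge0$ with $\|f\|_2=1$, and put $m=\max f$, $t=m^{4/3}$ and $S=\int f^{2/3}$. By the Cauchy–Schwarz inequality,

$$m^2=2\int_0^m\sqrt{ty^{2/3}-y^2}\,dy\le\int|f'|\sqrt{tf^{2/3}-f^2}\le\|f'\|_2\sqrt{tS-1}.$$

Hence

$$\|f'\|_2^2\|f\|_{2/3}^2\ge\frac{(tS)^3}{tS-1}\ge\frac{27}4.$$

Equality holds for the normalized multiple of $\cos^{3/2}x$ on $[-\pi/2,\pi/2]$, extended by zero. Thus $c_1=4\sqrt{(1/12)(27/4)}=3$, which completes the proof of Theorem 5. □
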